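# Sharp Pyramidal-Width Bounds for Kelley's Method and a Nearly Cubic Lower Bound for Exact Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kelley's method minimizes the sum of a smooth convex function $g$ and a piecewise linear convex function $f$ by collecting pieces of $f$. The null steps of a proximal bundle method are a special case. Fersztand and Sun proved linear convergence when $g$ is $L$-smooth and $\mu$-strongly convex. Their constant involves the diameter $D$ and the pyramidal width $\gamma$ of the set of pieces, and it grows like $\mu^{-3}$. We determine how far this bound can be improved. Let $K=D/\gamma$ and $\ell=\log(D^2/(\mu\epsilon))$, and let the minimizer have norm at most $R$. We show that the method reaches accuracy $\epsilon\le D^2/\mu$ in
$$O\Big(1+\frac{L}{\mu}(1+R^2)K^2\ell+\frac{KD}{\mu}\Big)$$
iterations. We construct instances, with a prescribed initial bundle, that attain this bound up to an absolute constant. They exist when $K$ is large, $\epsilon<\gamma/2$, $\ell$ is at least logarithmic in the other parameters, and $K^2$ exceeds $\ell$ by a polylogarithmic factor. In this range the rate of Lacoste-Julien and Jaggi for fully corrective Frank–Wolfe is also tight. Finally, when $g$ is only smooth and convex, every cutting-plane method that finds an exact solution, randomized or not, needs $\Omega(K^3/\log K)$ cuts in the worst case.

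**Key words.** Kelley's method, proximal bundle method, Frank–Wolfe, pyramidal width, lower complexity bound

**MSC codes.** 90C25, 90C60, 68Q17

## 1. Introduction

### 1.1. Problem statement

We consider the composite problem
$$\min_{x\in\mathbb R^n}\ h(x):=g(x)+f(x),\qquad f(x)=\max_{(v,b)\in\mathcal V}\{v^\top x+b\},\tag{1.1}$$
where $g$ is convex and smooth and $\mathcal V\subset\mathbb R^{n+1}$ is finite. We identify each element of $\mathcal V$ with its affine function and call it a *piece* or a *cut*. A point $x$ is $\epsilon$-optimal if $h(x)-h^*\le\epsilon$, where $h^*=h(x^*)$ is the optimal value.

Kelley's method [8] starts from any nonempty bundle $\mathcal V^0\subseteq\mathcal V$. Let $f_k$ be the maximum of the cuts in $\mathcal V^k$. Iteration $k\ge1$ computes
$$x_k=\arg\min_x\ \{g(x)+f_{k-1}(x)\},\qquad G_k=f(x_k)-f_{k-1}(x_k).$$
The method stops if $G_k\le\epsilon$. Otherwise it forms $\mathcal V^k$ by adding a piece that attains $f(x_k)$.

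Fersztand and Sun [5] study a proximal bundle method with fixed absolute accuracy, called MPB-FA. It adds $\frac\rho2\|x-\bar x\|^2$ to the subproblem and moves the center $\bar x$ only when $G_k\le\epsilon/2$. The other iterations are *null steps*. A run of null steps is a run of Kelley's method with a strongly convex $g$.

Their analysis therefore rests on a bound for Kelley's method when $g$ is $L$-smooth and $\mu$-strongly convex [5, §2.2]. It is of order
$$\frac{D^2}{\mu\gamma^2}\left[D_b+\frac{M_f^2}{\mu}+M_f\|x^*\|+L+L\Big(\frac{M_f}{\mu}+\|x^*\|\Big)^2\right]\log\frac{D^2}{\mu\epsilon}.\tag{1.2}$$
Here $D$ and $\gamma$ are the diameter and pyramidal width of $\mathcal V$, $D_b$ is the range of the intercepts, and $M_f$ is the Lipschitz constant of $f$.

We ask which factors of (1.2) are necessary. The discussion in [5] also observes that a better dependence on $\epsilon$ is paid for with geometric constants. We ask what it costs, in powers of $D/\gamma$, to remove $\epsilon$ entirely.

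### 1.2. Related work

**Linear rates.** Kelley's method is dual to the fully corrective Frank–Wolfe method (FCFW) [1, 5]. Lacoste-Julien and Jaggi [11] proved that each FCFW step reduces the error by the factor $1-\mu\gamma^2/(4LD^2)$. Zhou, Gupta and Udell [21] transferred this to Kelley's method for positively homogeneous $f$. The bound (1.2) allows intercepts, using an error bound adapted from Beck and Shtern [2]. Lin and Zhang [13] recently proved linear rates for bundle methods under quadratic growth, with constants proportional to the number of pieces.

**Lower bounds for specific methods.** Kelley's method can take exponential time without strong convexity [15]. With a quadratic regularizer it can take order $1/\epsilon$ steps in dimension of order $1/\epsilon$ [20]. Wolfe's minimum-norm-point method can also take exponential time [4]. These results are not expressed in terms of the pyramidal width. Peña and Rodríguez [17] give tight examples for the away-step method, which does not reoptimize over its atoms. Recent lower bounds for linear-oracle methods, including FCFW, concern strongly convex sets [6, 22]. We know of no earlier example on which FCFW needs the full product of $L/\mu$, $D^2/\gamma^2$ and $\log(1/\epsilon)$.

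**Oracle lower bounds.** The comparison made in [5] is with the simplex bound of Jaggi [7] and Lan [12]. That bound is of order $D^2/\gamma^2$ and does not grow further as $\epsilon\to0$. The classical $\Omega(n\log(1/\epsilon))$ bound [14] does not control the pyramidal width. Dadush, Végh and Zambelli [3] give accuracy-free upper bounds for linear programs with a different oracle and condition number.

### 1.3. Contributions

1. We improve (1.2) (Theorem 2.1). The dependence on $\mu$ drops from $\mu^{-3}$ to $\mu^{-1}$, apart from the logarithm. Compared with the homogeneous case, intercepts cost a factor $1+\|x^*\|^2$ and an additive term $D^2/(\mu\gamma)$.

2. We show that the new bound is tight up to an absolute constant, jointly in all its parameters, in the range (3.1) and for a worst-case initial bundle (Theorem 3.1). The same instances show that the FCFW rate of [11] is tight, and they give the worst-case length of a run of null steps of MPB-FA (Section 3.6).

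3. For smooth convex $g$, we show that every cutting-plane method needs $\Omega\big((D/\gamma)^3/\log(D/\gamma)\big)$ cuts to solve (1.1) exactly (Theorem 4.1). Thus no method can drop the dependence on $\epsilon$ and keep a quadratic dependence on $D/\gamma$.

### 1.4. Notation and background

Norms are Euclidean and logarithms are natural unless marked otherwise. We write $t_+=\max\{t,0\}$ and $[r]=\{1,\dots,r\}$.

Let $\mathcal P=\mathcal P(\mu,L,R,D,\gamma)$ be the class of problems (1.1), in any dimension, in which $g$ is $\mu$-strongly convex and $L$-smooth, $\|x^*\|\le R$, $\operatorname{diam}\mathcal V\le D$ and $\operatorname{PWidth}(\mathcal V)\ge\gamma$. We put
$$K=\frac D\gamma,\qquad Q=\frac{D^2}{\mu},\qquad \ell=\log\frac Q\epsilon,\qquad \Lambda=\frac L\mu(1+R^2)K^2,\qquad \Gamma=\frac Q\gamma=\frac{KD}{\mu}.$$

#### 1.4.1. Pyramidal width

We use two facts from Peña and Rodríguez [17, equation (1) and Theorems 1 and 2]. First,
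$$\operatorname{PWidth}(\mathcal V)=\min_F\ \operatorname{dist}\big(F,\operatorname{conv}(\mathcal V\setminus F)\big),\tag{1.3}$$
where $F$ ranges over the nonempty proper faces of $\operatorname{conv}\mathcal V$. Second, for $S\subseteq\mathcal V$, $u\in\operatorname{conv}S$, $u'\in\operatorname{conv}\mathcal V$ and any vector $y$,
$$\operatorname{PWidth}(\mathcal V)\,\langle y,u'-u\rangle\le\|u'-u\|\max_{a\in\mathcal V,\ a'\in S}\langle y,a-a'\rangle.\tag{1.4}$$

#### 1.4.2. The dual problem

We recall the correspondence in [5, §2.1]. For $u=(w,\beta)$, let $\psi(u)=g^*(-w)-\beta$. This function is $\frac1\mu$-smooth, and its first term is $\frac1L$-strongly convex in $w$.

By optimality of $x_k$, some convex combination $u_k=(w_k,\beta_k)$ of the bundle cuts active at $x_k$ satisfies $w_k=-\nabla g(x_k)$. This point minimizes $\psi$ over $\operatorname{conv}\mathcal V^{k-1}$, and
$$\nabla\psi(u_k)=-(x_k,1),\qquad -\psi(u_k)=g(x_k)+f_{k-1}(x_k).$$
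Likewise, $x^*$ corresponds to a minimizer $u^*=(w^*,\beta^*)$ of $\psi$ over $\operatorname{conv}\mathcal V$. The $u_k$ are the FCFW iterates. Their error $\Delta_k=\psi(u_k)-\psi(u^*)\ge0$ satisfies
$$G_k=\Delta_k+\big(h(x_k)-h^*\big).\tag{1.5}$$

## 2. Improved convergence rate of Kelley's method

**Theorem 2.1 (Upper bound).** *Let $0<\epsilon\le Q$. On every problem in $\mathcal P$ and from every initial bundle, Kelley's method stops at an $\epsilon$-optimal point after at most $3+32\Lambda\ell+8\Gamma$ iterations.*

The proof combines the pyramidal width with an error bound, as in [9, 11]. The gain comes from keeping the linear growth of $\psi$ in $\beta$ separate from its quadratic growth in $w$.

### 2.1. An error bound with two regimes

**Lemma 2.2.** *If $u\in\operatorname{conv}\mathcal V$ and $\Delta=\psi(u)-\psi(u^*)$, then*
$$\|u-u^*\|\le\Delta+\sqrt{2L(1+R^2)\Delta}.$$

*Proof.* Let
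$$A=\langle\nabla\psi(u^*),u-u^*\rangle=-\langle x^*,w-w^*\rangle-(\beta-\beta^*).$$
Optimality gives $A\ge0$, and strong convexity gives $\Delta\ge A+\|w-w^*\|^2/(2L)$. Hence $A\le\Delta$ and $\|w-w^*\|\le\sqrt{2L\Delta}$. The claim follows from
$$u-u^*=\big(w-w^*,\,-\langle x^*,w-w^*\rangle\big)-(0,A).\qquad\square$$

### 2.2. Proof of Theorem 2.1

We count the iterations at which the method does not stop. At such an iteration, the segment from $u_k$ to the new cut lies in $\operatorname{conv}\mathcal V^k$. By smoothness,
$$0\le\Delta_{k+1}\le\Delta_k-\theta G_k+\theta^2Q/2\qquad(0\le\theta\le1).$$
Take $\theta=1$ and use $G_k\ge\Delta_k$. For $k\ge2$ this gives $\Delta_k\le Q/2$, and then $G_k\le Q$. We may therefore take $\theta=G_k/Q$, which gives
$$\Delta_{k+1}\le\Delta_k-\frac{G_k^2}{2Q}\qquad(k\ge2).\tag{2.1}$$
In particular, $\Delta_k>\epsilon^2/(2Q)$ at these iterations.

Since $G_k\ge\Delta_k$, (2.1) also gives $1/\Delta_{k+1}\ge1/\Delta_k+1/(2Q)$. Hence $\Delta_k\le2Q/(k+2)$, and $\Delta_k\le\gamma/2$ for all $k\ge k_0:=2+\lfloor4\Gamma\rfloor$.

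Apply (1.4) with $y=(x_k,1)$, $u=u_k$, $u'=u^*$, and $S$ the set of active bundle cuts. The maximum on the right equals $G_k$. By convexity, $\langle y,u^*-u_k\rangle\ge\Delta_k$. Thus $\gamma\Delta_k\le G_k\|u_k-u^*\|$. By Lemma 2.2, each iteration $k\ge k_0$ is of at least one of two types.

*Type I:* $\|u_k-u^*\|\le2\Delta_k$. Then $G_k\ge\gamma/2$, so the error decreases by at least $\gamma^2/(8Q)$. There are at most $4\Gamma$ such iterations.

*Type II:* $\|u_k-u^*\|^2\le8L(1+R^2)\Delta_k$. Then (2.1) gives $\Delta_{k+1}\le(1-\frac1{16\Lambda})\Delta_k$. The error stays between $\epsilon^2/(2Q)$ and $Q/2$, so there are at most $1+32\Lambda\ell$ such iterations.

Adding the first $k_0-1$ iterations and the final one gives the bound. The final iterate is $\epsilon$-optimal by (1.5). $\square$

## 3. A matching lower bound

We state the main theorem, explain the mechanism, and then build the instances.

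**Theorem 3.1 (Lower bound).** *There are absolute constants $C,c>0$ such that the following holds whenever $K\ge C$.*

*(a) If $6\log\Lambda\le\ell\le K^2/(C\log^4\Lambda)$, then $\mathcal P$ contains a problem of dimension $n=O(\ell\log\Lambda)$ on which none of the first $c\Lambda\ell$ iterates of Kelley's method is $\epsilon$-optimal. If $R=0$, its function $f$ is positively homogeneous.*

*(b) If $\epsilon<\gamma/2$, $\Gamma\ge C$ and $K^2\ge C\log^4\Gamma$, then $\mathcal P$ contains a problem of dimension $n=O(\log\Gamma)$ on which none of the first $c\Gamma$ iterates is $\epsilon$-optimal.*

*In both cases $g$ is a diagonal quadratic, the initial bundle consists of $n$ prescribed cuts, and the new cut is uniquely determined at each of these iterations.*

Together with Theorem 2.1, this shows that the worst-case number of iterations on $\mathcal P$ is $\Theta(\Lambda\ell+\Gamma)$ whenever
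$$K\ge C,\qquad\epsilon<\frac\gamma2,\qquad 6\log\Lambda\le\ell\le\frac{K^2}{C\log^4(\Lambda+\Gamma)}.\tag{3.1}$$
If $\Gamma<C$, part (a) alone gives this conclusion. The range (3.1) allows $L/\mu$, $R$, $\Gamma$ and $Q/\epsilon$ to be exponentially large in a fixed power of $K$.

### 3.1. Key ideas of the construction

The iterates run through a binary counter, an idea that goes back to Klee and Minty [10]. A leading coordinate sits at a level $s>0$, and each of $r$ further coordinates sits at $0$ or $-s$. Each new cut excludes the current pattern. The cost of lowering a coordinate grows geometrically with its index, so the cheapest remaining pattern is the next binary number.

Two features give the right order. First, the $i$th digit enters $f$ with slope $1/i$. This keeps the diameter bounded at the cost of only a constant factor. Second, all counters share one coordinate that controls $s$. Each completed counter halves the scale of $s$, which produces the factor $\ell$. Since this coordinate is shared, its short slope is charged to the pyramidal width only once.

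### 3.2. The hard instance

Fix integers $J,r\ge1$ and put $N=2^r$. Fix $a>0$, $b_0$ and $z_0$ with $s_0:=b_0-az_0\ge0$, and put $\alpha=a^2/L$.

The variables are $z$ and $x_{j,i}$, for $j\in[J]$ and $0\le i\le r$. Thus $n=1+J(r+1)$. We write
$$s=b_0-az,\qquad \xi_{j,0}=x_{j,0},\qquad \xi_{j,i}=x_{j,i}/i\quad(i\ge1).$$

Let $\nu_1=0$ and $\nu_{i+1}=2\nu_i+i^2$. Then
$$\nu_{i+1}=\sum_{l\le i}(\nu_l+l^2)=\sum_{l\le i}2^{i-l}l^2\le6\cdot2^i.\tag{3.2}$$
Define scales and weights by
$$S_j=\frac{2^{1-j}}{64\mu N},\qquad c_{j,0}=8N\mu S_j,\qquad c_{j,i}=\nu_i\,\mu S_j\quad(i\ge1).$$
By (3.2), $\sum_{j,i}c_{j,i}\le28N\mu S_1=7/16$. The instance is
$$g=\frac L2(z-z_0)^2+\frac\mu2\sum_{j,i}x_{j,i}^2-\sum_{j,i}c_{j,i}\xi_{j,i},\qquad f=(-s)_++\max_{j\in[J]}\sum_{i=0}^r(\xi_{j,i})_+ .$$

The set $\mathcal V$ consists of the pieces $-\tau s+\sum_{i\in I}\xi_{j,i}$, with $\tau\in\{0,1\}$, $j\in[J]$ and $I\subseteq\{0,\dots,r\}$. The initial bundle $\mathcal V^0$ consists of

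- the zero cut;
- the *digit cuts* $\xi_{j,i}$, for $j\in[J]$ and $i\in[r]$;
- the *link cuts* $\xi_{j,0}-s$, for $j\in[J]$.

**Lemma 3.2 (Geometry).** *If $a^2+b_0^2\le1$, then $\operatorname{diam}\mathcal V<3$ and*
$$\operatorname{PWidth}(\mathcal V)^{-2}\le(a^2+b_0^2)^{-1}+5Jr^4.$$

The proof is in Appendix A.1.

### 3.3. The iterates count in binary

For $0\le t<N$, define $A(t)\subseteq[r]$ by $t=\sum_{i\in A(t)}2^{i-1}$. Define the *counter cuts*
$$C_{j,t}=\xi_{j,0}+\sum_{i\in[r]\setminus A(t)}\xi_{j,i}.$$
Let $\mathcal V_{j,t}$ consist of $\mathcal V^0$ and all $C_{j',t'}$ such that $(j',t')$ precedes $(j,t)$ lexicographically.

**Lemma 3.3 (Solution of the subproblems).** *Suppose that*
$$s_0+16\alpha\mu NS_j\le S_j\qquad\text{for all }j\in[J].\tag{3.3}$$
*Then the solution of the subproblem with bundle $\mathcal V_{j,t}$ has the following properties.*

1. *$0<s_0+\alpha\mu NS_j\le s\le S_j$.*
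2. *In block $j$, we have $\xi_{j,0}=s$, $\xi_{j,i}=-s$ for $i\in A(t)$, and $\xi_{j,i}=0$ for $i\in[r]\setminus A(t)$.*
3. *The blocks $j'<j$ vanish. For $j'>j$, we have $\xi_{j',0}=\min\{s,c_{j',0}/\mu\}$ and $\xi_{j',i}=0$ for $i\ge1$.*
4. *All bundle cuts are at most zero. Moreover, $-\nabla g$ is a nonnegative combination, of total weight at most $7/16$, of the slopes of bundle cuts that equal zero.*

*Proof.* It suffices to construct a point with these properties. Property 4 is then the optimality condition, with the remaining weight placed on the zero cut, and the subproblem has a unique solution. For $s\in[0,S_j]$, define a point by properties 2 and 3.

*Step 1: all bundle cuts are at most zero.* This is immediate for $\mathcal V^0$ and for the blocks $j'<j$. If $t'<t$, then $A(t)\setminus A(t')$ is nonempty, so $C_{j,t'}\le s-s=0$.

*Step 2: weights for the $\xi$ coordinates.* Stationarity requires that the cuts containing $\xi_{j',i}$ have total weight $c_{j',i}-\mu i^2\xi_{j',i}$ for $i\ge1$, and $c_{j',0}-\mu\xi_{j',0}$ for $i=0$.

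In a block $j'\ne j$, give each digit cut the weight $c_{j',i}$. If $j'<j$, give the cut $C_{j',N-1}=\xi_{j',0}$ the weight $c_{j',0}$. If $j'>j$, give the link cut the weight $m_{j'}(s)=(c_{j',0}-\mu s)_+$. All cuts with positive weight equal zero, and stationarity holds in these blocks.

Now consider block $j$. For $i\in A(t)$, let $t_i<t$ be obtained from $t$ by clearing bit $i$ and setting all lower bits. Then
$$C_{j,t_i}=\xi_{j,0}+\xi_{j,i}+\sum_{l>i,\ l\notin A(t)}\xi_{j,l}=0.$$
Give this cut the weight
$$\lambda_i=c_{j,i}+\mu i^2s\le(\nu_i+i^2)\mu S_j.$$
Among these cuts, it is the only one that contains $\xi_{j,i}$. So stationarity holds in that coordinate.

For $l\in[r]\setminus A(t)$, the cuts used so far that contain $\xi_{j,l}$ have total weight $\sum_{i\in A(t),\,i<l}\lambda_i$. By (3.2) this is at most $c_{j,l}$. Give the difference to the digit cut $\xi_{j,l}$, which equals zero.

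Finally, give the link cut of block $j$, which also equals zero, the weight
$$m_j(s)=c_{j,0}-\mu s-\sum_{i\in A(t)}\lambda_i\ \ge\ (8N-1-6N)\mu S_j\ \ge\ N\mu S_j.$$

In each block $j'$, the cuts containing $\xi_{j',0}$ have total weight at most $c_{j',0}$, and each digit cut has weight at most $c_{j',i}$. The total weight is therefore at most $7/16$.

*Step 3: the coordinate $z$.* Let $M(s)=\sum_{j'\ge j}m_{j'}(s)$, so that
$$N\mu S_j\le M(s)\le16N\mu S_j.$$
Stationarity in $z$ reads $L(z-z_0)+aM(s)=0$, that is, $s=s_0+\alpha M(s)$. By (3.3), the continuous map $s\mapsto s_0+\alpha M(s)$ sends $[0,S_j]$ into $[s_0+\alpha\mu NS_j,\,S_j]$. Any fixed point gives the required solution. $\square$

### 3.4. Removing ties

At the point of Lemma 3.3 we have $f=s$, and $C_{j,t}$ is one of the pieces that attain this value. A small perturbation makes it the only one.

Assign to the piece $u=-\tau s+\sum_{i\in I}\xi_{j,i}$ the rank
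$$\operatorname{rk}(u)=(r+1)\,j\,\mathbf 1[0\in I]-|I\setminus\{0\}|.$$
This is a linear function of the slope of $u$. For small $\eta>0$, replace every piece $u$, in $\mathcal V$ and in the bundles, by $u/(1+\eta\operatorname{rk}(u))$. Call the resulting set $\mathcal V^\eta$ and the resulting functions $f^\eta$ and $h^\eta=g+f^\eta$.

**Lemma 3.4.** *Assume (3.3). As $\eta\to0$, the diameter and pyramidal width of $\mathcal V^\eta$ tend to those of $\mathcal V$. For all sufficiently small $\eta>0$:*

1. *The minimizer of $h^\eta$ is $(z,x)=(z_0,0)$, with value $0$.*
2. *The first $JN$ iterates of Kelley's method are the points of Lemma 3.3, in lexicographic order, and each new cut is uniquely determined.*
3. *At each of these iterates, $h^\eta\ge s/4$.*

*Proof.* The perturbation is a projective map close to the identity, so it preserves faces. The two limits follow from (1.3).

For small $\eta$, every factor $1+\eta\operatorname{rk}(u)$ lies in $[1/2,8/7]$. Each $\xi_{j,i}$ is a piece of $f$, so $\xi_{j,i}\le\frac87f^\eta$. Hence
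$$h^\eta\ \ge\ f^\eta-\sum_{j,i}c_{j,i}\xi_{j,i}\ \ge\ f^\eta/2\ \ge\ 0.\tag{3.4}$$
Since $h^\eta(z_0,0)=0$, this proves claim 1.

The rescaling preserves the signs of all cuts. After the weights in Lemma 3.3 are rescaled accordingly, their sum is at most $1/2$. So the solution for each bundle $\mathcal V_{j,t}$ is unchanged.

At that solution, every unperturbed piece with value $s$ has $\tau=0$, belongs to a block $j'\ge j$, contains $\xi_{j',0}$, and contains no negative coordinate. Among these pieces, $C_{j,t}$ has strictly the smallest rank. Since $s>0$, it is the unique maximizer after perturbation when $\eta$ is small. One value of $\eta$ works for the finitely many pairs $(j,t)$. Adding $C_{j,t}$ produces the next bundle, and claim 2 follows by induction.

Finally, $f^\eta\ge s/2$ at these points, so (3.4) gives claim 3. $\square$

### 3.5. Proof of the main theorem

*Proof of Theorem 3.1.* Multiplying $h$ and $\epsilon$ by a positive constant leaves $K$, $\Lambda$, $\Gamma$, $\ell$ and $\epsilon/\gamma$ unchanged. We may therefore assume that $D=3$ and $\gamma=3/K$.

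In both parts we choose parameters satisfying
$$4\gamma^2\le a^2+b_0^2\le1,\qquad 180Jr^4\le K^2.\tag{3.5}$$
By Lemma 3.2, these give $\operatorname{diam}\mathcal V<3$ and $\operatorname{PWidth}(\mathcal V)\ge\sqrt2\,\gamma$. If also $|z_0|\le R$, the perturbed instance belongs to $\mathcal P$ for small $\eta$.

*Part (a).* Take
$$a=\frac{2\gamma}{\sqrt{1+R^2}},\qquad z_0=R,\qquad b_0=aR,\qquad J=\lfloor\ell\rfloor.$$
Let $N$ be the largest power of two not exceeding $\Lambda/576$. For large $C$, the hypotheses give $N\ge2$ and (3.5). We have $s_0=0$ and $\alpha\mu=36/\Lambda$. Thus $\frac1{32}<\alpha\mu N\le\frac1{16}$, and (3.3) holds.

By Lemmas 3.3 and 3.4, each of the first $JN$ iterates has error at least
$$\frac{S_J}{128}=\frac{2^{-J}}{4096\,\mu N}\ \ge\ \frac{2^{-\ell}Q}{64\Lambda}\ >\ e^{-\ell}Q=\epsilon.$$
The last inequality holds because $(e/2)^\ell\ge\Lambda^{1.8}>64\Lambda$. By (1.5), the method does not stop at any of these iterates. Their number is $JN\ge\Lambda\ell/2304$. If $R=0$, then $b_0=0$ and all intercepts vanish.

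*Part (b).* Take $J=1$, $z_0=0$ and $b_0=2\gamma$. Let $N$ be the largest power of two not exceeding $\Gamma/2304$. Then $S_1\ge4\gamma=2s_0$. Choose $a>0$ so small that $16\alpha\mu N\le1/2$ and $a^2+b_0^2\le1$.

Now (3.3) holds, and for large $C$ so do $N\ge2$ and (3.5). Each of the first $N\ge\Gamma/4608$ iterates has error at least $s_0/4=\gamma/2>\epsilon$. $\square$

### 3.6. Consequences for FCFW and MPB-FA

**Corollary 3.5 (The FCFW rate is tight).** *Let $\kappa\ge1$, $K\ge C$ and*
$$6\log(\kappa K^2)\le\ell\le \frac{K^2}{C\log^4(\kappa K^2)}.$$
*There are a quadratic with condition number $\kappa$, a polytope whose diameter is at most $K$ times its pyramidal width, and an initial set of atoms, such that FCFW needs $\Omega(\kappa K^2\ell)$ iterations to reduce its error by the factor $e^{-2\ell}$.*

*Proof.* Use part (a) with $R=0$ and $L/\mu=\kappa$. The dual problem minimizes the quadratic $g^*(-w)$ over the polytope of slopes. For $2\le k\le JN$, Section 2.2 gives $\Delta_k>\epsilon^2/(2Q)\ge e^{-2\ell}\Delta_2$. Take $\mathcal V^1$ as the initial set of atoms. $\square$

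**Corollary 3.6 (Number of null steps).** *Let $g$ be convex and $L_g$-smooth. Suppose the minimizer of $h+\frac\rho2\|\cdot-\bar x\|^2$ has norm at most $R$, and let $\epsilon\le D^2/\rho$. The number of consecutive null steps of MPB-FA at the center $\bar x$ is*
$$O\left(\frac{L_g+\rho}{\rho}(1+R^2)K^2\log\frac{2D^2}{\rho\epsilon}+\frac{KD}{\rho}\right).$$
*This order is attained whenever (3.1) holds with $\mu=\rho$, $L=L_g+\rho$ and tolerance $\epsilon/2$.*

*Proof.* For the upper bound, apply Theorem 2.1 to $g+\frac\rho2\|\cdot-\bar x\|^2$.

For the lower bound, take $\bar x=(z_0,0)$ and subtract $\frac\rho2\|\cdot-\bar x\|^2$ from the quadratic of Section 3.2. The result is convex and $L_g$-smooth, and (3.4) still shows that the problem has a minimizer. The subproblems of MPB-FA are exactly those of Theorem 3.1. $\square$

The corresponding bound in [5, §3.3] grows like $\rho^{-3}$. Corollary 3.6 concerns a single run of null steps. It gives no lower bound on the time MPB-FA needs to reach an $\epsilon$-optimal center.

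## 4. A lower bound for every cutting-plane method

We now allow $g$ to be any smooth convex function, as in the analysis of MPB-FA. A *cutting-plane method* knows $g$ and has unlimited computing power. It learns about $f$ only through oracle calls. A call at $x$ returns a piece attaining $f(x)$, with ties broken by a fixed rule that is part of the instance. This model covers Kelley's method and proximal and level bundle methods, with any parameter or cut-management rule.

**Theorem 4.1.** *There are absolute constants $C,c>0$ with the following property. Let $K\ge C$ and $0\le\epsilon\le K^{-30}$. Consider the problems (1.1) with $n\le K^2$, with $g$ convex and $1$-smooth, with a minimizer of norm at most $1$, and with*
$$M_f\le1,\qquad\operatorname{diam}\mathcal V\le1,\qquad\operatorname{PWidth}(\mathcal V)\ge1/K.$$
*Suppose a randomized cutting-plane method makes at most $T$ calls and, on each such problem, returns an $\epsilon$-optimal point with probability at least $1/2$. Then*
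$$T\ge c\,K^2\,\frac{\min\{\log(1/\epsilon),\,K\}}{\log K}.$$
*In particular, exact solution requires $\Omega(K^3/\log K)$ calls.*

### 4.1. Key ideas of the construction

We encode a pointer-chasing problem [16] in the depths at which the corners of several cubes are cut off. The depths at one level name a corner at the next level. The function $f$ contains $p$ copies of the cubes, and each pointer is stored in only one copy. Finding a pointer therefore takes order $p$ calls. Hiding successive steps in different components is familiar from finite-sum lower bounds [19].

With $J$ levels, the number of calls is of order $pJ$. The squared ratio of diameter to width is only of order $p+J^2$, up to logarithms. Taking $p\approx K^2$ and $J\approx K$ gives the cubic bound.

The notation below is local to this section and Appendix A.2.

### 4.2. The hard instances

Fix positive integers $p,J,d$ and put
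$$m=2^d,\qquad q=2Jd,\qquad\delta=\frac1{4J},\qquad\theta=\frac{\delta}{8dpm^2},\qquad\Sigma=\{-1,1\}^d.$$

For a depth function $\beta:\Sigma\to[\frac12,\frac34]$, consider the truncated cube with vertices $\tau-\beta(\tau)\tau_ke_k$, where $\tau\in\Sigma$ and $k\in[d]$. Its support function is
$$\sigma_\beta(\xi)=\|\xi\|_1-\beta(\operatorname{sgn}\xi)\min_k|\xi_k|,\tag{4.1}$$
where $\operatorname{sgn}0=1$. The maximum is attained at $\tau=\operatorname{sgn}\xi$ and the first $k$ that minimizes $|\xi_k|$; see Appendix A.2. We call this the *standard vertex* for $\xi$.

Fix a bijection $\chi:\Sigma\to\{1/m,2/m,\dots,1\}$. On $[0,1]$, define
$$\varphi_1(u)=1-u^2,\quad\varphi_2(u)=1-(1-u)^2,\quad\omega_1(u)=1-u,\quad\omega_2(u)=u.$$
Direct expansion gives
$$\sum_{a=1}^2\omega_a(u')\big(\varphi_a(u')-\varphi_a(u)\big)=(u-u')^2.\tag{4.2}$$

A *path* is a sequence $\pi=(\tau^1,\dots,\tau^{J+1})$ in $\Sigma$ with $\tau^1=(1,\dots,1)$. We write $u_j=\chi(\tau^{j+1})$. An instance is specified by a path and by indices $i_1,\dots,i_J\in[p]$. For $i\in[p]$, $j\in[J]$ and $a\in\{1,2\}$, set
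$$\beta_{i,j,a}(\tau)=\tfrac12+\delta\,\varphi_a(u_j)\,\mathbf 1\big[(i,\tau)=(i_j,\tau^j)\big].\tag{4.3}$$

The variable is $x=(y,\xi,t)\in\mathbb R^p\times\mathbb R^q\times\mathbb R$, where $\xi$ has blocks $\xi_{j,a}\in\mathbb R^d$. Define
$$F_i(x)=y_i-t+\frac1{\sqrt q}\sum_{j,a}\sigma_{\beta_{i,j,a}}(\xi_{j,a}),\qquad f=\frac13\max\{0,F_1,\dots,F_p\}.$$
All intercepts are zero. The slopes are $0$ and the vectors $\frac13(e_i,v/\sqrt q,-1)$, where $v$ lists one vertex from each of the $2J$ truncated cubes of copy $i$.

The *leader* at $x$ is the first index $i$ that maximizes $F_i(x)$. The oracle returns the zero piece if this maximum is at most zero. Otherwise it returns the leader's piece formed from standard vertices.

**Lemma 4.2 (Geometry).** *We have $M_f\le1$, $\operatorname{diam}\mathcal V\le1$ and $\operatorname{PWidth}(\mathcal V)\ge1/\big(6\sqrt{p+8q^2}\big)$.*

The proof is in Appendix A.2.

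To define $g$, associate with each path the vectors and the number
$$\xi^\pi_{j,a}=\theta^j\omega_a(u_j)\,\tau^j,\qquad\zeta^\pi_{j,a}=\Big(1-\frac1{2d}-\frac{\delta\,\varphi_a(u_j)}{pd}\Big)\tau^j,\qquad t^\pi=\frac{\langle\xi^\pi,\zeta^\pi\rangle}{\sqrt q}.$$
Let
$$\Omega=\Big\{y:\sum_iy_i=0\Big\}\times\operatorname{conv}\{(\xi^\pi,t^\pi):\pi\text{ a path}\},\qquad g=\tfrac12\operatorname{dist}(\cdot,\Omega)^2.$$
The function $g$ is convex and $1$-smooth, and it is the same for all instances.

### 4.3. An approximate solution reveals the path

**Lemma 4.3.** *Each instance has $h^*=0$ and a minimizer of norm at most $1$. If $\epsilon<\theta^{2J+2}/(324q)$, then no point is $\epsilon$-optimal for two instances with different paths.*

*Proof.* Let $\pi$ be the path of the instance. The point $(1-\beta_{i,j,a}(\tau^j)/d)\,\tau^j$ is an average of $d$ vertices of the corresponding truncated cube. Its average over $i$ is $\zeta^\pi_{j,a}$. Hence, when $\sum_iy_i=0$,
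$$\frac1p\sum_iF_i(y,\xi,t)\ge\frac{\langle\xi,\zeta^\pi\rangle}{\sqrt q}-t.\tag{4.4}$$
By (4.1), equality holds at $\xi=\xi^\pi$.

*Step 1: a minimizer.* Take $(\xi,t)=(\xi^\pi,t^\pi)$ and choose $y$ so that every $F_i$ vanishes. The equality case of (4.4) gives $\sum_iy_i=0$. Thus $g=f=0$ at this point. Each of $\|\xi^\pi\|_1$, $|t^\pi|$ and $|y_i|$ is at most $2d\theta$, so its norm is at most $2d\theta(p+2)\le1$.

*Step 2: other paths.* Let $\pi'\ne\pi$, and let $j$ be the first index with $u'_j\ne u_j$. Split $\langle\xi^{\pi'},\zeta^\pi-\zeta^{\pi'}\rangle$ by levels.

- The levels before $j$ contribute zero.
- The paths share $\tau^j$. By (4.2), level $j$ contributes $\theta^j\frac\delta p(u_j-u_j')^2\ge8d\theta^{j+1}$.
- A level $l>j$ contributes at least $-2d\theta^l$. Together these levels contribute at least $-4d\theta^{j+1}$.

Therefore
$$\langle\xi^{\pi'},\zeta^\pi-\zeta^{\pi'}\rangle\ge\theta^{J+1}.\tag{4.5}$$

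*Step 3: decoding.* Let $x$ be $\epsilon$-optimal, and let $\hat x$ be its projection onto $\Omega$. Since $f$ and $g$ are nonnegative and $M_f\le1$,
$$f(\hat x)\le\epsilon+\sqrt{2\epsilon}\le3\sqrt\epsilon<\frac{\theta^{J+1}}{6\sqrt q}.$$
Write the $(\xi,t)$ part of $\hat x$ as a convex combination of the points $(\xi^{\pi'},t^{\pi'})$ with weights $\lambda_{\pi'}$. By (4.4) and (4.5),
$$f(\hat x)\ge(1-\lambda_\pi)\frac{\theta^{J+1}}{3\sqrt q}.$$
Hence $\lambda_\pi>1/2$. The weights can be chosen from $x$ alone, and at most one of them exceeds $1/2$. $\square$

### 4.4. Finding the path requires many calls

**Lemma 4.4.** *Suppose that $8$ divides $p$ and $m\ge\max\{J^2,16\}$. Draw $\tau^2,\dots,\tau^{J+1}$ and $i_1,\dots,i_J$ independently and uniformly. A deterministic method making at most $pJ/16$ calls identifies the path with probability at most $7/16$.*

*Proof.* Let $\mathcal I_j$ be the instance obtained by deleting the indicator term of (4.3) at all levels after $j$. It depends only on $i_1,\dots,i_j$ and $\tau^1,\dots,\tau^{j+1}$.

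Run the method against a simulated oracle that keeps a counter $j$, initially $0$. On each call, the simulation computes the leader $i$ in $\mathcal I_j$ and *tests* whether $i=i_{j+1}$.

- If the test succeeds, it increases $j$ and repeats the procedure for the same call. It halts if $j$ reaches $J$.
- If the test fails, it answers the call as $\mathcal I_j$ would.

The method can succeed against the true oracle only if one of the following three events occurs.

*Event 1: the counter reaches $J$.* Call level $j$ *fast* if one of the first $p/8$ tests against $i_j$ succeeds. Up to the first success, the tested indices do not depend on $i_j$. Thus each level is fast with probability at most $1/8$.

Each failed test uses one call, so at most $J/2$ levels can be passed without being fast. Reaching $J$ therefore requires at least $J/2$ fast levels. By Markov's inequality, this has probability at most $1/4$.

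*Event 2: a simulated answer differs from the true answer.* Passing from $\mathcal I_j$ to the true instance can only increase depths, so it can only decrease the values $F_{i'}(x)$. The leader $i$ and its piece therefore remain the same unless
$$(i,\operatorname{sgn}\xi_{l,a})=(i_l,\tau^l)\qquad\text{for some }l>j\text{ and }a\in\{1,2\}.$$
The failed test excludes $l=j+1$. For $l\ge j+2$, the simulation has not yet used $(i_l,\tau^l)$, so this pair is uniform given the history. The probability of a difference is thus at most $2J/(pm)$ per call, and at most $J^2/(8m)\le1/8$ in total.

*Event 3: the counter stays below $J$ and the simulated output is correct.* In such a run the simulation never uses $\tau^{J+1}$. This event has probability at most $1/m\le1/16$.

The three bounds sum to $7/16$. $\square$

### 4.5. Proof of Theorem 4.1

Choose
$$p=8\Big\lfloor\frac{K^2}{576}\Big\rfloor,\qquad d=\lceil2\log_2K\rceil,\qquad J=\Big\lfloor\min\Big\{\frac{\log(1/\epsilon)}{30\log K},\ \frac K{48d}\Big\}\Big\rfloor.$$
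For large $K$ we have $J\ge1$, $q\le K/24$, $K^2\le m\le2K^2$ and $p+8q^2\le K^2/36$. By Lemmas 4.2 and 4.3, all instances belong to the class in the theorem. Moreover $\theta\ge K^{-7}$, so
$$\frac{\theta^{2J+2}}{324q}>K^{-14J-16}\ge K^{-30J}\ge\epsilon.$$
By Lemma 4.3, an $\epsilon$-optimal point determines the path.

If the method succeeds with probability at least $1/2$ on every instance, then some fixed choice of its random bits succeeds with probability at least $1/2$ on a random instance. Lemma 4.4 forces $T>pJ/16$, which gives the claimed bound. $\square$

## 5. Discussion and conclusions

### 5.1. Comparison with known rates

The factors $L/\mu$, $1+\|x^*\|^2$, $D^2/\gamma^2$ and $\log(1/\epsilon)$ in (1.2) are all necessary in the range (3.1), and they multiply. The terms involving $M_f$ and $D_b$ can be replaced by the additive term $D^2/(\mu\gamma)$, which is also necessary. This term can dominate when $g$ is linear plus a small proximal term, as in the classical bundle subproblem.

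On the class in Theorem 4.1, the center-of-gravity method [14, 15] uses $O(K^2\log(1/\epsilon))$ calls. For $e^{-K}\le\epsilon\le K^{-30}$, the theorem therefore determines the complexity of that class up to a factor $\log K$.

### 5.2. Conclusions

In the range (3.1), the worst-case complexity of Kelley's method is $\Theta(\Lambda\ell+\Gamma)$. For smooth convex $g$, any accuracy-free bound for a cutting-plane method must be at least nearly cubic in $D/\gamma$.

Two questions are left open. Theorem 3.1 uses a prescribed initial bundle and keeps every cut, as the algorithms stated in [5] permit. We have not proved it for a single initial cut or for the policy that discards inactive cuts. We have also not shown that the exponent three in Theorem 4.1 can be attained.

## Appendix A. Technical proofs

Both proofs use a standard consequence of (1.3); see, for example, [18]. Suppose each nonempty proper face $F$ admits a linear functional of norm at most $Y$ that is constant on $F$ and smaller by at least $\kappa$ on $\mathcal V\setminus F$. Then $\operatorname{PWidth}(\mathcal V)\ge\kappa/Y$.

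### A.1. Proof of Lemma 3.2

The piece $(\tau,j,I)$ is a sum of orthogonal vectors. One has length $\tau\sqrt{a^2+b_0^2}$. There is one of length $1$ if $0\in I$, and one of length $1/i$ for each $i\in I\setminus\{0\}$. Hence
$$(\operatorname{diam}\mathcal V)^2\le1+2(1+\pi^2/6)<9.$$

Take a linear functional exposing a face. It gives the piece $(\tau,j,I)$ a value of the form $\tau y_0+\sum_{i\in I}y_{j,i}$. Let $H=\max_j\sum_i(y_{j,i})_+$. Replace $y_0$ by its sign in $\{-1,0,1\}$, and modify the other coefficients as follows.

- If $H=0$, replace each $y_{j,i}$ by its sign.
- If $H>0$, set all coefficients to zero in the blocks that do not attain $H$. In a block that attains $H$ and has $k$ positive coefficients, replace these by $(r+1)/k$, replace negative coefficients by $-1$, and keep zeros.

The maximizing pieces are unchanged, and every other piece now loses at least $1$.

The squared coefficients in each block sum to at most $(r+1)^2+r\le5r^2$. Passing to the original coordinates multiplies each of them by at most $r$. The new functional therefore has squared norm at most $(a^2+b_0^2)^{-1}+5Jr^4$. $\square$

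### A.2. Proof of (4.1) and Lemma 4.2

*One truncated cube.* Let $v=\tau-\beta(\tau)\tau_ke_k$ and $\bar\tau=\operatorname{sgn}\xi$. The *loss* of $v$ is
$$\|\xi\|_1-\langle\xi,v\rangle=\sum_l|\xi_l|\,(1-\bar\tau_lv_l).$$
For $l\ne k$, the factor $1-\bar\tau_lv_l$ is $0$ if $\tau_l=\bar\tau_l$ and $2$ otherwise. For $l=k$, it is $\beta(\tau)$ if $\tau_k=\bar\tau_k$ and $2-\beta(\tau)$ otherwise.

Let $\xi_{\min}=\min_l|\xi_l|$, and let $Z$ be the set of indices attaining this minimum.

- Suppose $\xi_{\min}>0$. Vertices with $\tau\ne\bar\tau$ lose at least $\frac54\xi_{\min}$. The maximizers are the vertices with $\tau=\bar\tau$ and $k\in Z$, which lose $\beta(\bar\tau)\xi_{\min}\le\frac34\xi_{\min}$.
- Suppose $\xi_{\min}=0$. The maximizers are the vertices with $k\in Z$ and $\tau_l=\bar\tau_l$ for all $l\notin Z$. They lose nothing.

This proves (4.1).

Now round $\xi$ to a vector $\tilde\xi$ with the same signs and zeros. Its nonzero entries have magnitude $1$ on $Z$ and magnitude $2$ outside $Z$. By the description above, $\tilde\xi$ has the same maximizers as $\xi$, and every other vertex is worse by at least $1/2$.

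*The full set of pieces.* Work with $3\mathcal V$. Its elements have norm at most $\sqrt3$, and its diameter is at most $\sqrt6$. This gives the first two claims of Lemma 4.2.

Consider a face exposed by $(y,\xi,t)$. Its nonzero pieces come from a set $I\subseteq[p]$ of copies. For each $i\in I$, they are exactly the pieces that use a maximizing vertex in every cube.

Round every block of $\xi$, and let
$$H_i=\sum_{j,a}\sigma_{\beta_{i,j,a}}(\tilde\xi_{j,a}),\qquad H=\min_iH_i.$$
By (4.1) and (4.3), we have $0\le H\le2q$ and $0\le H_i-H\le2J\delta=1/2$. Define
$$\tilde y_i=H-H_i-\tfrac12\mathbf 1[i\notin I],\qquad\tilde t=H-\tfrac12\mathbf 1[\text{the face does not contain }0].$$

The functional $(\tilde y,\sqrt q\,\tilde\xi,\tilde t)$ is constant on the face and smaller by at least $1/2$ on all other elements of $3\mathcal V$. Its squared norm is at most $p+4q^2+4q^2$. Thus $\operatorname{PWidth}(3\mathcal V)\ge1/\big(2\sqrt{p+8q^2}\big)$, and dividing by $3$ completes the proof. $\square$

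## References

[1] F. Bach, *Learning with submodular functions: A convex optimization perspective*, Found. Trends Mach. Learn., 6 (2013).

[2] A. Beck and S. Shtern, *Linearly convergent away-step conditional gradient for non-strongly convex functions*, Math. Program., 164 (2017).

[3] D. Dadush, L. A. Végh, and G. Zambelli, *On finding exact solutions of linear programs in the oracle model*, arXiv:2606.11820.

[4] J. A. De Loera, J. Haddock, and L. Rademacher, *The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential*, STOC, 2018.

[5] D. Fersztand and X. A. Sun, *An absolute-error proximal bundle method through the lens of Frank-Wolf*, arXiv:2411.15926.

[6] B. Grimmer and N. Liu, *Lower bounds for linear minimization oracle methods optimizing over strongly convex sets*, arXiv:2602.22608.

[7] M. Jaggi, *Revisiting Frank-Wolfe: Projection-free sparse convex optimization*, ICML, 2013.

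[8] J. E. Kelley, Jr., *The cutting-plane method for solving convex programs*, J. Soc. Indust. Appl. Math., 8 (1960).

[9] T. Kerdreux, A. d'Aspremont, and S. Pokutta, *Restarting Frank-Wolfe*, AISTATS, 2019.

[10] V. Klee and G. J. Minty, *How good is the simplex algorithm?*, in Inequalities III, Academic Press, 1972.

[11] S. Lacoste-Julien and M. Jaggi, *On the global linear convergence of Frank-Wolfe optimization variants*, NIPS, 2015; arXiv:1511.05932.

[12] G. Lan, *The complexity of large-scale convex programming under a linear optimization oracle*, arXiv:1309.5550.

[13] Z. Lin and Z. Zhang, *Proximal bundle methods: Global linear convergence under piecewise smoothness and universal acceleration*, arXiv:2609.11480.

[14] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

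[16] N. Nisan and A. Wigderson, *Rounds in communication complexity revisited*, SIAM J. Comput., 22 (1993).

[17] J. Peña and D. Rodríguez, *Polytope conditioning and linear convergence of the Frank-Wolfe algorithm*, Math. Oper. Res., 44 (2019); arXiv:1512.06142.

[18] E. Wirth, J. Peña, and S. Pokutta, *Fast convergence of Frank-Wolfe algorithms on polytopes*, arXiv:2406.18789.

[19] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, NIPS, 2016.

[20] X. Zhang, A. Saha, and S. V. N. Vishwanathan, *Lower bounds on rate of convergence of cutting plane methods*, NIPS, 2010.

[21] S. Zhou, S. Gupta, and M. Udell, *Limited memory Kelley's method converges for composite convex and submodular objectives*, NeurIPS, 2018.

[22] *The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets*, arXiv:2612.16902.
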